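\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,textwidth=160mm,textheight=235mm]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[3]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Cone}{\mathcal C}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\par\smallskip\noindent}
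\title{Sharp Minimal Time for Nonnegative Null Controls of Strongly Coupled
Parabolic Systems with Vanishing Principal Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider parabolic systems with a constant diffusion matrix
$aI_n+\eps K^\top$, driven by nonnegative controls on a measurable set
$\omega$ of positive measure. Suppose that the associated ordinary
differential system is null controllable by nonnegative controls, with
minimal time $\tau$. Suppose also that $\omega$ satisfies a nondegeneracy
condition, which holds for all but countably many interior balls with a
given centre. We prove that the minimal null control time is asymptotic to
$\tau\eps^{-1}\sum\lambda^{-1}$ as $\eps\to0$. The sum runs over the
finitely many Dirichlet eigenvalues that have an eigenfunction of one sign
on $\omega$. For a single control the remainder is bounded. We also find
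the exact exponential rate of the control cost beyond this time. For
degenerate sets we obtain upper and lower bounds for the time. The same
minimal time governs local null controllability of semilinear systems,
with controls and states bounded by a multiple of the initial datum.
\end{abstract}

\section{Introduction}\label{sec:introduction}

We work on a bounded connected Lipschitz domain $\Omega\subset\R^d$ which
is locally star-shaped, as defined in \cite{AEWZ}. The control region is a
measurable set $\omega\subset\Omega$ with $|\omega|>0$. The remaining data
are a number $a>0$, integers $n\ge2$ and $1\le m\le n$, and
\[
K\in\R^{n\times n},\qquad B\in\R^{m\times n},\qquad \rank B=m.
\]
We fix $\eps_0>0$ such that
\begin{equation}\label{eq:coercive}
v^\top(aI_n+\eps K)v\ge\frac a2|v|^2,
\qquad v\in\R^n,\quad 0\le\eps\le\eps_0.
\end{equation}
If $K$ is skew-symmetric, any $\eps_0$ will do. For $0<\eps\le\eps_0$,
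the controlled system is
\begin{equation}\label{eq:control}
\begin{cases}
\partial_tw=(aI_n+\eps K^\top)\Delta w+\ind_\omega B^\top u
   &\text{in }\Omega\times(0,T),\\
w=0&\text{on }\partial\Omega\times(0,T),\\
w(0)=w_0&\text{in }\Omega,
\end{cases}
\end{equation}
where $w_0\in H=L^2(\Omega;\R^n)$. Inequalities between vectors are
understood componentwise, $f_-=\max\{-f,0\}$, and $\norm{\cdot}_2$ is the
norm of $L^2(\Omega)$. A \emph{nonnegative null control} for $w_0$ at time
$T$ is a function $u\in L^\infty(\omega\times(0,T);\R^m)$ with $u\ge0$ and
$w(T)=0$. Set
\[
T_+(\eps;w_0)=\inf\{T>0:\text{such a control exists}\},
\qquad
T_+(\eps)=\sup_{w_0\in H}T_+(\eps;w_0).
\]
The cost $C_+(\eps;T)$ is the infimum of the numbers $U$ such that every
$w_0$ with $\norm{w_0}_2\le1$ has a null control at time $T$ with
$0\le u_i\le U$ for all $i$. We use the convention
$\inf\emptyset=+\infty$. The purpose of this paper is to compute these
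quantities as $\eps\to0$.

Without coupling the minimal time is infinite. Indeed, let
$(\lambda_1,\phi_1)$ be the first Dirichlet eigenpair of $-\Delta$, with
$\phi_1>0$ and $\norm{\phi_1}_2=1$, and choose $v\ne0$ with $Bv\ge0$. If
$\eps=0$ and $u\ge0$, then $e^{a\lambda_1t}\langle w(t),v\phi_1\rangle$ is
nondecreasing. Hence $w_0=v\phi_1$ never reaches zero.

The effect of the coupling can be seen on the complex heat equation with
one real control,
\begin{equation}\label{eq:complex}
\partial_tw=(a+i\eps)\Delta w+\ind_\omega u,
\qquad w|_{\partial\Omega}=0,\qquad u\ge0.
\end{equation}
If $w(T)=0$ and $\phi$ is a real eigenfunction with eigenvalue $\lambda$,
then
\[
\int_0^Te^{(a+i\eps)\lambda t}\int_\omega u(x,t)\phi(x)\,dx\,dt
=-\int_\Omega w_0\phi\,dx.
\]
Suppose that $\phi\ge0$ on $\omega$ and $T\le\pi/(\eps\lambda)$. The
left-hand side then has nonnegative imaginary part, so $w_0=i\phi$ cannot
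be driven to zero. Thus every eigenfunction of one sign on $\omega$
imposes the waiting time $\pi/(\eps\lambda)$. One might expect the largest
of these times, $\pi/(\eps\lambda_1)$, to determine $T_+(\eps)$. We shall
prove that the waiting times add up instead.

For controls of arbitrary sign there is no waiting time. Kalman conditions
for parabolic systems were obtained by Ammar-Khodja et al.\ \cite{ABDG}
and by Lissy and Zuazua \cite{LZ}. Observability from measurable sets was
proved by Apraiz et al.\ \cite{AEWZ} for the heat equation, by Fu et al.\
\cite{FWYZ} for the real part of the complex heat equation, and by Chen
and Le Balc'h \cite{CL} for general constant coupling matrices. Xiao and
Zhang \cite{XZ} controlled the cubic Ginzburg--Landau equation locally, in
any time, with one real control. Our starting point is the work of Zhu
\cite{Zhu}. For skew-symmetric $K$, it shows that the unconstrained cost
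at a fixed time has order $\eps^{-q}$, where $q$ is the Kalman depth of
$(B,K)$. From that paper we borrow the idea of weighting $BK^k$ by
$\eps^k$, which produces a system with a nilpotent limiting coupling.

Nonnegative controls for ordinary differential systems were studied by
Saperstone and Yorke \cite{SY} and by Brammer \cite{Brammer}, and the
corresponding minimal time by Loh\'eac, Tr\'elat and Zuazua \cite{LTZ21}.
For the heat equation, the last three authors \cite{LTZ17} showed that a
sign constraint creates a positive minimal time, and gave lower bounds and
numerical values for it. Positive minimal times were also found by Pighin
and Zuazua \cite{PZ} for semilinear equations, and by Lissy and Moreau
\cite{LM} for systems with state constraints. Pouchol, Tr\'elat and Zhang
\cite{PTZ} gave general dual criteria for reachability under conic
constraints. These works do not give an asymptotically exact value of the
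minimal time for a parabolic equation with localized nonnegative controls.

Our main result gives such a value. We assume that the system
$\xi'=-K^\top\xi+B^\top u$, $u\ge0$, has a finite minimal null control
time $\tau$, and that $\omega$ is nondegenerate in the sense of
Section~\ref{sec:modal}. Then
\[
\lim_{\eps\to0}\eps\,T_+(\eps)=\tau\sum_{\lambda\in\Sigma}\frac1\lambda,
\]
where $\Sigma$ is the set of Dirichlet eigenvalues with an eigenfunction
of one sign on $\omega$. The first factor depends only on $(B,K)$ and the
second only on $(\Omega,\omega)$. For $m=1$ the formula gives $T_+(\eps)$
up to a bounded error. The upper bound holds for every $\omega$, and an
example shows that it need not be attained when $\omega$ is degenerate.

Under the same two assumptions we determine the exponential rate of the
cost. For $m=1$ we also find the minimal time of an individual datum,
under a condition on its first Fourier coefficient. For \eqref{eq:complex}
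this time depends, to leading order, only on the argument of that
coefficient, provided the coefficient is not in $(-\infty,0]$. Finally,
$T_+(\eps)$ is the threshold for local null controllability, with a linear
bound on the control and the state, of a class of semilinear systems. This
class contains the cubic Ginzburg--Landau equation for $d\le3$.

The main difficulty is to show, uniformly in $\eps$, that high frequencies
contribute nothing to the sum. The system has no maximum principle, and
the observation is only known to be nonnegative on a measurable set. We
deal with this by an observability estimate in which only the negative
part of the observation appears. Its proof uses an idea of Donnelly and
Fefferman \cite{DF} from the study of nodal sets.

Section~\ref{sec:modal} contains the statements and the rescaled system.
The one-sided estimate is proved in Section~\ref{sec:measurable}. In
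Section~\ref{sec:sharp} we compute the minimal time and the cost, and
discuss examples. Semilinear systems are treated in
Section~\ref{sec:semilinear}.

\section{Sign conditions and a uniform modal estimate}\label{sec:modal}

We begin with the algebraic and geometric quantities that enter the
minimal time. Let $(\phi_j)$ be a real orthonormal basis of Dirichlet
eigenfunctions, with eigenvalues $\lambda_j$, and let $\Pi_\Lambda$ be the
projection onto the modes with $\lambda_j\le\Lambda$. After reversing
time, the adjoint of \eqref{eq:control} is
\begin{equation}\label{eq:adjoint}
\partial_ty=(aI_n+\eps K)\Delta y,\qquad y|_{\partial\Omega}=0.
\end{equation}
If $\Phi_\lambda$ is the component of $y(0)$ in the eigenspace of
$\lambda$, then
\begin{equation}\label{eq:expansion}
y(t)=\sum_\lambda e^{-a\lambda t}e^{-\eps\lambda tK}\Phi_\lambda.
\end{equation}
By \eqref{eq:coercive}, this defines an analytic contraction semigroup on
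$H$, which is compact and injective for $t>0$.

For $s>0$ and $\xi\in\R^n$, put
\begin{equation}\label{eq:tau}
\begin{gathered}
\Cone_s=\{v\in\R^n\setminus\{0\}:Be^{rK}v\ge0\text{ for }0\le r\le s\},\\
\tau(\xi)=\sup\{s>0:\xi\cdot v\ge0\text{ for some }v\in\Cone_s\},
\qquad \tau=\tau(0),
\end{gathered}
\end{equation}
with $\sup\emptyset=0$. Thus $\tau$ is the supremum of the lengths of the
intervals on which $Be^{-rK}v\ge0$ for some $v\ne0$. It is positive
because $\rank B=m$. If it is finite, then $\Cone_\tau\ne\emptyset$ by
compactness of the unit sphere, and the Kalman condition
\begin{equation}\label{eq:kalman}
\bigcap_{k=0}^{n-1}\ker BK^k=\{0\}
\end{equation}
holds. By duality, $\tau$ is the minimal null control time of
$\xi'=-K^\top\xi+B^\top u$ with $u\ge0$. By Brammer's theorem
\cite{Brammer}, it is finite exactly when \eqref{eq:kalman} holds and $K$
has no real eigenvector $v$ with $Bv\ge0$. These two interpretations are
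not needed in the proofs.

Next we define two sets of eigenvalues, counted without multiplicity:
\begin{align*}
\Sigma&=\{\lambda:\text{some eigenfunction $\phi$ for $\lambda$ satisfies
$\phi\ge0$ a.e.\ on }\omega\},\\
\Sigma^\circ&=\{\lambda:\text{some eigenfunction $\phi$ for $\lambda$ satisfies
$\phi_1\le\phi\le C\phi_1$ a.e.\ on $\omega$, for some $C$}\}.
\end{align*}
Clearly $\lambda_1\in\Sigma^\circ\subset\Sigma$. Set
\[
\Theta=\tau\sum_{\lambda\in\Sigma}\frac1\lambda,\qquad
\Theta^\circ=\tau\sum_{\lambda\in\Sigma^\circ}\frac1\lambda.
\]
We call $\omega$ \emph{nondegenerate} if $\Sigma^\circ=\Sigma$.

\begin{theorem}\label{thm:time}
The set $\Sigma$ is finite. If $\tau=+\infty$, then $T_+(\eps)=+\infty$
for all $\eps\in(0,\eps_0]$. If $\tau<\infty$, then
\begin{equation}\label{eq:time}
\Theta^\circ\le\liminf_{\eps\to0}\eps T_+(\eps)
\le\limsup_{\eps\to0}\eps T_+(\eps)\le\Theta.
\end{equation}
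In particular, $\eps T_+(\eps)\to\Theta$ when $\omega$ is nondegenerate.
If $\tau<\infty$ and $m=1$, there are $C,\eps_*>0$ such that
\begin{equation}\label{eq:time-scalar}
\frac{\Theta^\circ}{\eps}-C\le T_+(\eps)\le\frac{\Theta}{\eps}+C,
\qquad 0<\eps\le\eps_*.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:cost}
Assume that $\tau<\infty$ and that $\omega$ is nondegenerate.
\begin{enumerate}
\item[\rm(i)] For every $\theta>\Theta$,
\[
\lim_{\eps\to0}\eps\log C_+(\eps;\theta/\eps)=-a\lambda_1(\theta-\Theta).
\]
\item[\rm(ii)] Let $m=1$, $w_0\in H$ and $\xi=\int_\Omega w_0\phi_1\,dx$.
If $\tau(\cdot)$ is positive and continuous at $\xi$, then
\[
\lim_{\eps\to0}\eps T_+(\eps;w_0)
=\frac{\tau(\xi)}{\lambda_1}
+\tau\sum_{\lambda\in\Sigma\setminus\{\lambda_1\}}\frac1\lambda.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Among the balls $\Ball_r(x_0)\Subset\Omega$ with a fixed centre, at most
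countably many are degenerate. Indeed, an eigenfunction that is
nonnegative on $\Ball_r(x_0)$ is positive there by the strong maximum
principle. It is therefore comparable to $\phi_1$ on every smaller
concentric ball. Hence each eigenvalue lies in
$\Sigma\setminus\Sigma^\circ$ for at most one radius.

Under the assumptions of Theorem~\ref{thm:cost} and for small $\eps$, the
cost at time $\theta/\eps$ is infinite if $\theta<\Theta$ and
exponentially small if $\theta>\Theta$. So for any fixed $U>0$, the
optimal time to steer the unit ball of $H$ to zero with $0\le u_i\le U$ is
also asymptotic to $\Theta/\eps$.
\end{remark}

Both theorems are proved in Section~\ref{sec:sharp}. To state the estimate
behind their upper bounds, we apply the rescaling of \cite{Zhu} to each of
the rows $b_1,\ldots,b_m$ of $B$. Write
$\det(\zeta I_n-K)=\zeta^n+\sum_{k<n}e_k\zeta^k$. Let $N_\eps$ be the
companion matrix with ones on the superdiagonal and last row
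$(-\eps^ne_0,\ldots,-\eps e_{n-1})$. Put
\[
A_\eps=aI_n+N_\eps,\qquad E=(1,0,\ldots,0),
\]
and let $P_i$ be the matrix with rows $\eps^kb_iK^k$, $0\le k<n$. The
Cayley--Hamilton theorem gives $P_i(aI_n+\eps K)=A_\eps P_i$. Hence, if $y$
solves \eqref{eq:adjoint}, then $z=P_iy$ solves
\begin{equation}\label{eq:normalized}
\partial_tz=A_\eps\Delta z,\qquad z|_{\partial\Omega}=0,
\end{equation}
and $Ez=b_iy$. Under \eqref{eq:kalman} we also have
\begin{equation}\label{eq:comparison}
c\,\eps^{n-1}\norm{y}_2\le\sum_{i=1}^m\norm{P_iy}_2\le C\norm{y}_2,
\qquad y\in H,\quad 0<\eps\le\eps_0.
\end{equation}
System \eqref{eq:normalized} still makes sense at $\eps=0$, where $A_0$ is
a Jordan block.

\begin{theorem}\label{thm:onesided}
For every $\delta>0$ there is $M>0$ with the following property. Let
$0\le\eps\le\eps_0$ and $g\in L^1(0,3\delta;H)$, and let
$z\in C([0,3\delta];H)$ be a mild solution of
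$\partial_tz=A_\eps\Delta z+g$ with Dirichlet conditions. Then
\[
\sup_{0<t\le3\delta}e^{-M/t}\norm{z(t)}_2
\le\int_0^{3\delta}e^{-\frac{3M}{4t}}
\Bigl(\int_\omega(Ez)_-\,dx+\norm{g(t)}_2\Bigr)dt
+\sup_{2\delta\le t\le3\delta}\norm{z(t)}_2.
\]
\end{theorem}

The proof is given in Section~\ref{sec:measurable}. It needs the following
elementary version of the modal estimate of \cite{Zhu}. The Taylor
argument used for it also appears in \cite{CL}.

\begin{lemma}\label{lem:modal}
Let $c_0=a/4$. There is $C>0$ such that, for $0\le\eps\le\eps_0$,
\begin{equation}\label{eq:decay}
\norm{e^{-sA_\eps}}\le Ce^{-c_0s},\qquad s\ge0,
\end{equation}
and, for $\lambda\ge\lambda_1$, $0<\delta\le1$ and $v\in\R^n$,
\begin{equation}\label{eq:modal}
|e^{-\lambda\delta A_\eps}v|
\le C\delta^{-n}\int_0^\delta|Ee^{-\lambda tA_\eps}v|\,dt.
\end{equation}
\end{lemma}

\begin{proof}
The matrices $A_\eps$ form a compact family. Their eigenvalues are those
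of $aI_n+\eps K$, so they have real part at least $a/2$. Cauchy's formula
on a fixed contour in $\{\Real\zeta\ge a/4\}$ gives \eqref{eq:decay}.

Let $h(s)=Ee^{-sA_\eps}v$. The rows $EA_\eps^k$, $0\le k<n$, form a
triangular matrix with unit diagonal and bounded entries. Thus
$|v|\le C\sum_{k<n}|h^{(k)}(0)|$. By Taylor's formula and the equivalence
of norms on polynomials of degree less than $n$, there is $\ell_0>0$ such
that
\[
\int_0^\ell|h|\,ds
\ge c\sum_{k<n}\ell^{k+1}|h^{(k)}(0)|-C\ell^{n+1}|v|\ge c'\ell^n|v|,
\qquad 0<\ell\le\ell_0.
\]
Take $\ell=\min\{\ell_0,\lambda\delta\}$ and substitute $s=\lambda t$.
Since $\lambda\ell^{-n}e^{-c_0\lambda\delta}\le C\delta^{-n}$, estimate
\eqref{eq:modal} follows from \eqref{eq:decay}.
\end{proof}

\section{One-sided observability on measurable sets}\label{sec:measurable}

This section proves Theorem~\ref{thm:onesided}. The main step is to show
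that a rapidly decaying solution must take negative values on $\omega$.
All constants are uniform for $0\le\eps\le\eps_0$.

Fix a density point $x_*$ of $\omega$ and $0<R\le1$ with
$\Ball_{4R}(x_*)\subset\Omega$. Let $Q$ be a cube centred at $x_*$ whose
double $2Q$ lies in $\Ball_{R/10}(x_*)$, and put
$\alpha=|\omega\cap Q|/8>0$. The spectral inequality of
\cite[Theorems~3 and~5]{AEWZ} gives a constant $C$ such that
\begin{equation}\label{eq:spectral}
\norm{f}_2\le Ce^{C\sqrt\Lambda}\int_{\omega'}|f|\,dx
\end{equation}
for all $\Lambda>0$, all scalar $f\in\operatorname{Ran}\Pi_\Lambda$ and all
measurable $\omega'\subset Q$ with $|\omega'|\ge\alpha$.

For such an $f=\sum f_j\phi_j$, the function
$\sum f_j\cosh(\sqrt{\lambda_j}\,x_{d+1})\phi_j(x)$ is harmonic in
$\Omega\times(-1,1)$, with $L^2$ norm at most
$2e^{\sqrt\Lambda}\norm{f}_2$. Expand it in homogeneous harmonic
polynomials about $(x_*,0)$. If $f^{[N]}$ is the Taylor polynomial of $f$
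of degree $N$ at $x_*$, we obtain
\begin{equation}\label{eq:taylor}
\sup_{2Q}|f|\le Ce^{\sqrt\Lambda}\norm{f}_2,\qquad
\sup_{2Q}|f-f^{[N]}|\le Ce^{\sqrt\Lambda-N}\norm{f}_2.
\end{equation}

The first lemma is a polynomial version of an estimate of Donnelly and
Fefferman \cite[Section~5]{DF}. We include a proof.

\begin{lemma}\label{lem:DF}
For every $\kappa_0>0$ there is $C=C(\kappa_0,\alpha,Q)$ with the following
property. If $p\ge0$ is a polynomial on $\R^d$ of degree at most $N$,
where $N\ge1$, and $0<h\le\kappa_0/N$, then
\[
\frac1{(2h)^d}\int_{x+[-h,h]^d}p\le Cp(x)
\]
for all $x\in Q$ outside a set of measure at most $\alpha$.
\end{lemma}

\begin{proof}
First let $d=1$ and $p\not\equiv0$, with complex zeros $\zeta_j$. Since
$\log|1+\zeta|\le\Real\zeta+|\zeta|^2/2$, for real $x,t$ with $p(x)\ne0$
we have
\[
p(x+t)\le p(x)\exp\Bigl(t\sum_j\Real\frac1{x-\zeta_j}
+\frac{t^2}2\sum_j\frac1{|x-\zeta_j|^2}\Bigr).
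\]
Let $\mathfrak m$ be the sum of the Poisson measures of the $\zeta_j$ on
$\R$, with a Dirac mass for each real zero. Its mass is at most $N$, and
the first sum equals $\mathrm{p.v.}\int(x-s)^{-1}d\mathfrak m(s)$. Let
$\beta>0$. By the weak type $(1,1)$ inequality for the Hilbert transform
of a finite measure, this sum has modulus at most $N/\beta$ outside a set
of measure $C\beta$.

Now remove the intervals $|x-\Real\zeta_j|<\beta/N$, of total length at
most $2\beta$. The integral of the second sum over the remaining set is at
most $2N^2/\beta$. So that sum is at most $N^2/\beta^2$ outside a further
set of measure $2\beta$. Consequently,
\[
\sup_{|t|\le h}p(x+t)\le e^{\kappa_0/\beta+\kappa_0^2/\beta^2}p(x)
\]
outside a set of measure $C\beta$.

For general $d$, let $p_k$ be the average of $p$ over translations by
$[-h,h]^k$ in the first $k$ variables, with $p_0=p$. Each $p_k$ is a
nonnegative polynomial of degree at most $N$. By the one-dimensional case
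and Fubini's theorem, $p_k\le C(\kappa_0,\beta)p_{k-1}$ on $Q$ outside a
set of measure $C(Q)\beta$. It remains to take $\beta$ small.
\end{proof}

The second lemma provides a test function that takes the place of the
maximum principle.

\begin{lemma}\label{lem:test}
Let $q_0(\xi)=\det(I_n+\xi A_\eps)$ for $\xi\in\R$. There are $r,c>0$ and
$\psi\in C^{2n}(\R^d)$, independent of $\eps$, such that $\psi$ vanishes
for $|x|\ge r$ and
\[
q_0(\Delta)\psi\ge0\quad\text{on }\R^d,\qquad
q_0(\Delta)\psi\ge c\quad\text{for }|x|\le r/2.
\]
\end{lemma}

\begin{proof}
For an integer $r>2n$, put $x'=x/r$, $\varrho=(1-|x'|^2)_+$ and
$\psi=\varrho^{\,r}$. By induction on the multi-index $\beta$,
\[
\partial_x^\beta\psi
=\varrho^{\,r-|\beta|}\bigl((-2x')^\beta+r^{-1}p_\beta(x',1/r)\bigr),
\qquad|\beta|\le2n,
\]
with polynomials $p_\beta$ independent of $r$. Therefore
\[
q_0(\Delta)\psi
=\varrho^{\,r-2n}\Bigl(\det\bigl(\varrho^2I_n+4|x'|^2A_\eps\bigr)+O(1/r)\Bigr),
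\qquad|x'|\le1.
\]
Here $\varrho^2+4|x'|^2\ge1$. The matrix in the determinant is real, and
its eigenvalues have real part at least $\min\{1,a/2\}$. So the
determinant is at least $\min\{1,a/2\}^n$, and any sufficiently large $r$
works.
\end{proof}

\begin{proposition}\label{prop:negative}
There are $L\ge4$ and $C_*,\mu_0>0$ with the following property. Let
$0\le\eps\le\eps_0$ and $\mu\ge\mu_0$, and let $z$ solve
\eqref{eq:normalized} on $[t_0-2L/\mu,\,t_0+L/\mu]$. Assume that
\begin{equation}\label{eq:fast}
\norm{z(t_0)}_2\ge\tfrac12,\qquad
\norm{z(t_0+s/\mu)}_2\le e^{\mu(1-s)}\quad(-2L\le s\le L).
\end{equation}
Then
\begin{equation}\label{eq:negative}
\int_{t_0-L/\mu}^{t_0+L/\mu}\int_\omega(Ez)_-\,dx\,dt\ge e^{-C_*\mu}.
\end{equation}
\end{proposition}

\begin{proof}
We choose a number $\kappa\ge1$, then $L$, and finally $\mu_0$. The
constants $c,C,C_1,C_2$ below do not depend on $L$, $\mu$ or $z$.

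\step{Step 1. Truncation in frequency and a lower bound.}
Put $\zeta(s)=e^{\mu s}z(t_0+s/\mu)$, so that $\norm{\zeta(s)}_2\le e^\mu$,
and let $\Lambda=\kappa^2\mu^2$. Applying \eqref{eq:decay} between $s-1$
and $s$ gives
\begin{equation}\label{eq:tail}
\norm{(I-\Pi_\Lambda)\zeta(s)}_2\le Ce^{(2-c_0\kappa^2)\mu},
\qquad|s|\le L.
\end{equation}
In particular, $\norm{\Pi_\Lambda z(t_0)}_2\ge1/4$ when $\kappa$ and $\mu$
are large. Define
\[
G(\cdot,s)=E\Pi_\Lambda\zeta(s),\qquad
\chi(s)=\Bigl(1-\frac{s^2}{L^2}\Bigr)_+^{\mu\sqrt L},
\]
\[
W(x)=\int\chi(s)|G(x,s)|\,ds,\qquad W^-(x)=\int\chi(s)G(x,s)_-\,ds.
\]
Note that $\chi\ge e^{-\mu}$ on $[-1,0]$. Apply \eqref{eq:modal} to each
mode on $[t_0-1/\mu,t_0]$, sum by Minkowski's inequality, and use
\eqref{eq:spectral}. For every $\omega'\subset Q$ with
$|\omega'|\ge\alpha$, this gives
\[
\frac14\le C\mu^n\int_{t_0-1/\mu}^{t_0}\norm{E\Pi_\Lambda z(t)}_2\,dt
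\le C\mu^ne^{C\kappa\mu+2\mu}\int_{\omega'}W\,dx,
\]
with $C$ independent of $\kappa$. Hence there is $C_1$, independent of
$\kappa$, such that
\begin{equation}\label{eq:W-lower}
|\{x\in Q:W(x)<\sigma_0\}|<\alpha,\qquad\sigma_0=e^{-C_1\kappa\mu}.
\end{equation}
We now fix $\kappa$ with $c_0\kappa^2\ge C_1\kappa+4$, and set
\[
\eta=\sigma_0e^{-\mu},\qquad C_*=C_1\kappa+L+2.
\]
Suppose that \eqref{eq:negative} fails. By \eqref{eq:tail}, for large
$\mu$,
\begin{equation}\label{eq:W-minus}
\int_\omega W^-\,dx\le(\mu+CL)\sigma_0e^{-2\mu}\le\eta.
\end{equation}

\step{Step 2. An elliptic equation for the time averages.}
By the Cayley--Hamilton theorem, each component of $\Pi_\Lambda z$ is
annihilated by the scalar operator $\det(\partial_tI_n-A_\eps\Delta)$.
Write
\[
\det\bigl((1-\rho)I_n+\xi A_\eps\bigr)=\sum_{k=0}^nq_k(\xi)\rho^k.
\]
Then $\sum_kq_k(\mu^{-2}\Delta)(\mu^{-1}\partial_s)^kG=0$. Multiplying by
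$\chi$ and integrating by parts, we find
\begin{equation}\label{eq:elliptic}
\sum_{k=0}^nq_k(\mu^{-2}\Delta)V_k=0,\qquad
V_k(x)=(-\mu)^{-k}\int\chi^{(k)}(s)G(x,s)\,ds.
\end{equation}
Let $V=(V_0,\ldots,V_n)$. For $1\le k\le n$,
\[
\mu^{-k}|\chi^{(k)}(s)|
\le CL^{-1/2}\Bigl(1-\frac{s^2}{L^2}\Bigr)_+^{\mu\sqrt L-n}
\le CL^{-1/2}\chi(s)+C\Bigl(\frac34\Bigr)^{\mu\sqrt L},
\]
as one sees by treating $|s|\le L/2$ and $|s|>L/2$ separately. By
\eqref{eq:taylor}, $|G|\le Ce^{(\kappa+1)\mu}$ on $2Q\times[-L,L]$. Thus,
for large $L$ and then large $\mu$, we have $|V_k|\le CL^{-1/2}W+\eta$ on
$2Q$ for $1\le k\le n$. Moreover, $W=V_0+2W^-$ and $(V_0)_-\le W^-$. It
follows that
\begin{equation}\label{eq:error}
\mathcal E:=(V_0)_-+\sum_{k=1}^n|V_k|
\le C\bigl(L^{-1/2}|V|+W^-+\eta\bigr)\qquad\text{on }2Q.
\end{equation}

\step{Step 3. Choice of a small ball.}
Each $V_k$ lies in $\operatorname{Ran}\Pi_\Lambda$, and
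$\norm{V_k}_2\le CLe^\mu\le e^{2\mu}$. By \eqref{eq:taylor}, there is a
polynomial map $\widetilde V$ of degree at most $C_2\mu$ with
$|V-\widetilde V|\le\eta$ on $2Q$. Let $h=r/\mu$, with $r$ from
Lemma~\ref{lem:test}. Let $X$ be the set of $x\in\omega\cap Q$ at which
\begin{gather*}
W(x)\ge\sigma_0,\qquad W^-(x)\le\frac{\sigma_0}4,\qquad
|\Ball_h(x)\setminus\omega|\le\frac{h^d}L,\\
h^{-d}\int_{x+[-2h,2h]^d}|\widetilde V|^2\le C|\widetilde V(x)|^2.
\end{gather*}
For large $\mu$, each condition fails on a subset of $\omega\cap Q$ of
measure at most $\alpha$. This follows, respectively, from
\eqref{eq:W-lower}, \eqref{eq:W-minus}, the Lebesgue density theorem, and
Lemma~\ref{lem:DF} with $\kappa_0=4rC_2$. Hence $|X|\ge4\alpha$.

On $X$ we have $|V|\ge V_0\ge\sigma_0/2\ge\eta$. So the last condition
also holds with $V$ in place of $\widetilde V$, with a larger constant.
Cover $Q$ by at most $Ch^{-d}$ cubes of diameter $h/2$. One of them
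contains a set $X'\subset X$ with $|X'|\ge ch^d$. Choose $x_0\in X'$ and
put
\[
\Ball=\Ball_h(x_0),\qquad
\sigma=\Bigl(h^{-d}\int_\Ball|V|^2\,dx\Bigr)^{1/2}.
\]
Since $X'\subset\Ball\subset x+[-2h,2h]^d$ for each $x\in X'$,
\begin{equation}\label{eq:good-ball}
\sigma\ge c\sigma_0,\qquad|V|\ge c\sigma\quad\text{on }X'.
\end{equation}
On $\Ball\cap\omega$ we use \eqref{eq:error} and \eqref{eq:W-minus}. On
$\Ball\setminus\omega$, which has measure at most $h^d/L$, we use
$\mathcal E\le C|V|$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:error-integral}
\int_\Ball\mathcal E\,dx\le C\bigl(L^{-1/2}\sigma h^d+\eta\bigr).
\end{equation}

\step{Step 4. Testing the equation.}
Put $\varphi(x)=(q_0(\Delta)\psi)(\mu(x-x_0))$. By Lemma~\ref{lem:test},
$\varphi$ vanishes outside $\Ball$, $0\le\varphi\le C$, and $\varphi\ge c$
on $X'$. Testing \eqref{eq:elliptic} against $\psi(\mu(x-x_0))$ gives
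$\int\varphi V_0\le C\int_\Ball\mathcal E$. Since
$|V|\le V_0+2\mathcal E$, we deduce from \eqref{eq:good-ball} and
\eqref{eq:error-integral} that
\[
c\sigma h^d\le\int\varphi|V|\,dx\le C\bigl(L^{-1/2}\sigma h^d+\eta\bigr).
\]
Dividing by $\sigma h^d$ yields $c\le C(L^{-1/2}+\mu^de^{-\mu})$. This is
false once $L$, and then $\mu_0$, are large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onesided}]
We may assume that $z\not\equiv0$. Let $e^{-M/t}\norm{z(t)}_2$ attain its
maximum on $(0,3\delta]$ at $t_0$. If $t_0\ge2\delta$, there is nothing to
prove. Otherwise normalize $\norm{z(t_0)}_2=1$, and set
\[
\mu=\frac{\sqrt M}{t_0}\ge\frac{\sqrt M}{2\delta},\qquad
I=[t_0-2L/\mu,\,t_0+L/\mu].
\]
For $t=t_0+s/\mu=t_0(1+s/\sqrt M)$,
\[
\frac Mt-\frac M{t_0}=-\mu s+\frac{\mu s^2}{\sqrt M+s}.
\]
If $M$ is large, then $\mu\ge\mu_0$ and $I\subset[6t_0/7,3\delta]$.
Moreover, maximality gives $\norm{z(t_0+s/\mu)}_2\le e^{\mu(1/2-s)}$ for
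$-2L\le s\le L$. Put
\[
Y=\int_I\Bigl(\int_\omega(Ez)_-\,dx+\norm{g(t)}_2\Bigr)dt.
\]
Let $\widetilde z$ be the solution of \eqref{eq:normalized} that agrees
with $z$ at the left endpoint of $I$. By Duhamel's formula,
$\norm{z-\widetilde z}_2\le CY$ on $I$.

Suppose that $Y\le e^{-(C_*+L)\mu}$. For large $M$, the function
$\widetilde z$ then satisfies \eqref{eq:fast}, while
$\int_I\int_\omega(E\widetilde z)_-\le CY<e^{-C_*\mu}$. This contradicts
Proposition~\ref{prop:negative}. Hence, if also $\sqrt M\ge8(C_*+L)$,
\[
Y>e^{-(C_*+L)\mu}\ge e^{-M/(8t_0)}.
\]
On $I$ we have $e^{-3M/(4t)}\ge e^{-7M/(8t_0)}$. The integral in the
theorem is therefore at least $e^{-M/t_0}$, which is the value of the
left-hand side.
\end{proof}

Taking $\delta=1$ and $g=0$, and using \eqref{eq:decay}, we obtain
\begin{equation}\label{eq:harnack}
\norm{z(1)}_2\le C\int_0^3\int_\omega(Ez)_-\,dx\,dt+C\norm{z(2)}_2
\end{equation}
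for all solutions of \eqref{eq:normalized} and all $0\le\eps\le\eps_0$.

\section{Sharp minimal time and examples}\label{sec:sharp}

We first identify $T_+(\eps)$ with the longest time for which an adjoint
observation can stay nonnegative. We then bound this time from above and
from below. Put
\[
j_y(t)=\sum_{i=1}^m\int_\omega(b_iy(x,t))_-\,dx,\qquad
\J_T(y)=\int_0^Tj_y(t)\,dt.
\]
Solutions of \eqref{eq:control} and \eqref{eq:adjoint} satisfy
\[
\langle w(T),y(0)\rangle
=\langle w_0,y(T)\rangle+\int_0^T\!\!\int_\omega u(t)\cdot By(T-t)\,dx\,dt.
\]
The states $w(T)$ produced by controls with $0\le u_i\le U$ form a convex
and weakly compact set. The minimum of $\langle w(T),y(0)\rangle$ over this
set is $\langle w_0,y(T)\rangle-U\J_T(y)$. By the separation theorem,
$w_0$ has a null control at time $T$ with $0\le u_i\le U$ if and only if
\begin{equation}\label{eq:criterion}
\langle w_0,y(T)\rangle\le U\J_T(y)
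\qquad\text{for every solution $y$ of \eqref{eq:adjoint}.}
\end{equation}
Criteria of this type are standard; see \cite{PTZ}. In particular,
$C_+(\eps;T)$ is the best constant in $\norm{y(T)}_2\le C\J_T(y)$.

Let $T_0(\eps)$ be the supremum of the times $T$ for which some nonzero
solution of \eqref{eq:adjoint} has $\J_T(y)=0$.

\begin{proposition}\label{prop:duality}
Fix $\eps\in(0,\eps_0]$. Then $T_+(\eps)\ge T_0(\eps)$. Under
\eqref{eq:kalman}, equality holds, and for every $T>T_0(\eps)$ there are
$M,C>0$ such that
\begin{equation}\label{eq:full}
\sup_{0<t\le T}e^{-M/t}\norm{y(t)}_2
\le C\int_0^Te^{-\frac{3M}{4t}}\bigl(j_y(t)+\norm{g(t)}_2\bigr)\,dt
\end{equation}
for every $g\in L^1(0,T;H)$ and every mild solution of
$\partial_ty=(aI_n+\eps K)\Delta y+g$ with Dirichlet conditions.
\end{proposition}

\begin{proof}
If $y\ne0$ solves \eqref{eq:adjoint} and $\J_T(y)=0$, then $w_0=y(T)\ne0$
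violates \eqref{eq:criterion} for every $U$. Null controls can be extended
by zero, so $T_+(\eps)\ge T$.

Assume \eqref{eq:kalman}, and choose $\delta>0$ with
$T-3\delta>T_0(\eps)$. Let $Y$ be the integral in \eqref{eq:full}. Apply
Theorem~\ref{thm:onesided} to each $P_iy$, and use \eqref{eq:comparison}
and Duhamel's formula on $[2\delta,T]$. This gives
\[
\sup_{0<t\le T}e^{-M/t}\norm{y(t)}_2\le CY+C\norm{y(2\delta)}_2.
\]
If \eqref{eq:full} failed, there would be solutions $y_k$ with
$\norm{y_k(2\delta)}_2=1$ and $Y_k\to0$. Then $y_k(\delta)$ is bounded and
$g_k\to0$ in $L^1(\delta,T;H)$. Since the semigroup is compact, a
subsequence converges in $C([2\delta,T];H)$. The limit is a nonzero
solution of \eqref{eq:adjoint} with $By\ge0$ on $\omega\times(2\delta,T)$.
This contradicts $T-2\delta>T_0(\eps)$.

Finally, \eqref{eq:full} with $g=0$ gives $C_+(\eps;T)<\infty$. Hence
$T_+(\eps)\le T$.
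\end{proof}

The upper bound comes from the next lemma. Its proof shows that, on the
time scale $1/\eps$, a solution with almost nonnegative observation is
dominated by one eigenspace at a time.

\begin{lemma}\label{lem:upper}
The set $\Sigma$ is finite. Assume $\tau<\infty$. Let $w_0\in H$,
$\xi=\int_\Omega w_0\phi_1\,dx$ and
\[
\theta>\Theta-\frac{\tau-\tau(\xi)}{\lambda_1},\qquad T=\frac\theta\eps.
\]
If $\eps$ is small enough, every solution of \eqref{eq:adjoint} with
$\langle w_0,y(T)\rangle\ge0$ satisfies
$\norm{y(T)}_2\le\eps^{-n}\J_T(y)$.
\end{lemma}

\begin{proof}
Let $\phi$ be a normalized eigenfunction for $\lambda$. Then
$z=e^{-a\lambda t}\phi E^\top$ solves \eqref{eq:normalized} with $\eps=0$.
It satisfies \eqref{eq:fast} with $t_0=0$ and $\mu=\sqrt{a\lambda}$. By
Proposition~\ref{prop:negative}, $\lambda\in\Sigma$ implies
$a\lambda<\mu_0^2$. So $\Sigma$ is finite.

Suppose that the second assertion fails. Along a sequence $\eps\to0$ there
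are then solutions $y$, depending on $\eps$, with
\begin{equation}\label{eq:contra}
\norm{y(1)}_2=1,\qquad\langle w_0,y(T)\rangle\ge0,\qquad
\J_T(y)<\eps^n\norm{y(T)}_2.
\end{equation}

\step{Step 1. A bound on the decay rate.}
Let $Z(t)=\sum_i\norm{P_iy(t)}_2$. Since $\norm{y(t)}_2$ is nonincreasing,
\eqref{eq:contra} and \eqref{eq:comparison} give $\J_T(y)\le C\eps Z(t)$
for $t\le T$. By \eqref{eq:harnack} on $[t-1,t+2]$,
\[
Z(t)\le C\eps Z(t)+CZ(t+1),\qquad1\le t\le T-2.
\]
For small $\eps$ this gives $Z(t+1)\ge e^{-\gamma}Z(t)$, with $\gamma>0$
independent of $\eps$. By iteration, \eqref{eq:comparison} and the
monotonicity of $\norm{y(t)}_2$,
\begin{equation}\label{eq:slow}
\norm{y(t)}_2\ge c\,\eps^{n-1}e^{-\gamma t},\qquad1\le t\le T-2.
\end{equation}
Fix $\Lambda\ge\lambda_1$ with $a\Lambda/2\ge\gamma+1$. By
\eqref{eq:coercive},
\begin{equation}\label{eq:high}
\norm{(I-\Pi_\Lambda)y(t)}_2\le e^{-(\gamma+1)(t-1)},\qquad t\ge1.
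\end{equation}

\step{Step 2. The dominant eigenspace.}
The components $\Phi_\lambda$, $\lambda\le\Lambda$, in
\eqref{eq:expansion} are bounded. Along a subsequence,
\[
\eps\log\norm{\Phi_\lambda}_2\to c_\lambda\in[-\infty,0],\qquad
\frac{\Phi_\lambda}{\norm{\Phi_\lambda}_2}\to\Psi_\lambda
\quad\text{if }c_\lambda>-\infty.
\]
Comparing \eqref{eq:slow} and \eqref{eq:high} at $t=s/\eps$, we obtain
\begin{equation}\label{eq:max}
\max_{\lambda\le\Lambda}(c_\lambda-a\lambda s)\ge-\gamma s
\end{equation}
for $0<s<\theta$, and hence also for $s=\theta$. Let $I_\lambda$ be the set
of $s\in(0,\theta]$ at which $\lambda$ is the only maximizer. These sets
are disjoint intervals, and they cover $(0,\theta]$ up to finitely many
points. By \eqref{eq:high} and \eqref{eq:max},
\begin{equation}\label{eq:dominant}
\frac{e^{a\lambda s/\eps}}{\norm{\Phi_\lambda}_2}\,y(s/\eps)
\longrightarrow e^{-\lambda sK}\Psi_\lambda\quad\text{in }H,
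\end{equation}
uniformly on compact subsets of $I_\lambda$.

\step{Step 3. The lengths of the intervals.}
Suppose that $|I_\lambda|>0$. On a compact subinterval, the scalar factor
in \eqref{eq:dominant} is at most
$C/\norm{y(s/\eps)}_2\le C/\norm{y(T)}_2$. Thus \eqref{eq:contra} implies
\[
Be^{-\lambda sK}\Psi_\lambda(x)\ge0
\qquad\text{for all }s\in I_\lambda\text{ and a.e. }x\in\omega.
\]
The function $\Psi_\lambda$ is analytic and nonzero, so it vanishes only on
a null set. Hence $|I_\lambda|\le\tau/\lambda$. By \eqref{eq:kalman}, some
$b_ie^{-\lambda sK}\Psi_\lambda$ with $s\in I_\lambda$ is not identically
zero. It is an eigenfunction that is nonnegative on $\omega$, so
$\lambda\in\Sigma$.

If $|I_{\lambda_1}|>0$, then $\theta\in I_{\lambda_1}$, since $-a\lambda_1$
is the largest slope in \eqref{eq:max}. Write
$e^{-\lambda_1\theta K}\Psi_{\lambda_1}=v\phi_1$. Then
$v\in\Cone_{\lambda_1|I_{\lambda_1}|}$, and \eqref{eq:contra} and
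\eqref{eq:dominant} give $\xi\cdot v\ge0$. Hence
$|I_{\lambda_1}|\le\tau(\xi)/\lambda_1$. Adding the lengths, we get
$\theta\le\Theta-(\tau-\tau(\xi))/\lambda_1$, a contradiction.
\end{proof}

For the lower bound we construct a solution in which the eigenvalues of
$\Sigma^\circ$ dominate one after another. Write them as
$\nu_1>\cdots>\nu_N=\lambda_1$, and choose eigenfunctions $\psi_k$ with
$\phi_1\le\psi_k\le C\phi_1$ on $\omega$ and $\psi_N=\phi_1$.

\begin{lemma}\label{lem:lower}
Assume \eqref{eq:kalman}. Let $s_k>0$ and $v_k\in\Cone_{s_k}$ for
$1\le k\le N$. If $m>1$, assume that $v_1=\cdots=v_N$. For small $\eps$
there are a time $t_N$ and a solution $y$ of \eqref{eq:adjoint} with
$\J_{t_N}(y)=0$ and
\[
0\le\frac1\eps\sum_{k=1}^N\frac{s_k}{\nu_k}-t_N\le
\begin{cases}C,&m=1,\\ C\log(1/\eps),&m>1.\end{cases}
\]
Moreover, for each fixed $\theta>0$, as $\eps\to0$,
\begin{equation}\label{eq:last}
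e^{a\lambda_1t}y(t)=e^{-\eps\lambda_1(t-t_N)K}v_N\phi_1+o(1)
\quad\text{in $H$, uniformly for }t_N\le t\le t_N+\theta/\eps.
\end{equation}
\end{lemma}

\begin{proof}
\step{Step 1. Construction.}
Let $\ell\ge1$, with $\ell=O(\log(1/\eps))$, be chosen below. Set
\[
t_0=0,\qquad t_k=t_{k-1}+\frac{s_k}{\eps\nu_k}-2\ell-1,\qquad
I_k=[t_{k-1}-\ell,\,t_k+\ell].
\]
For positive numbers $\alpha_k$, the function
\[
y(t)=\sum_{k=1}^N\alpha_ke^{-a\nu_kt}\,\overline v_k(t)\psi_k,\qquad
\overline v_k(t)=\int_0^1e^{\eps\nu_k(t_k+\ell+r-t)K}v_k\,dr,
\]
solves \eqref{eq:adjoint}. Call $i$ active if
$h_{ik}(s)=b_ie^{sK}v_k$ is not identically zero. By the hypotheses and
\eqref{eq:kalman}, this does not depend on $k$, and there is an active
index $i_0$. For the other indices, $b_iy=0$.

We use the Tur\'an--Nazarov inequality \cite{Nazarov}. If $h$ is a linear
combination of $n$ exponentials $e^{\zeta_js}$, $I$ is an interval and
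$G\subset I$ has positive measure, then
\[
\sup_I|h|\le e^{|I|\max_j|\Real\zeta_j|}
\Bigl(\frac{C|I|}{|G|}\Bigr)^{n-1}\sup_G|h|.
\]
Let $I'\subset I$ be an interval, and take for $G$ the part of $I'$ where
$|h|$ is at most twice its mean. For intervals $I$ of bounded length, we
get
\[
\sup_I|h_{ik}|\le C\Bigl(\frac{|I|}{|I'|}\Bigr)^{n-1}
\frac1{|I'|}\int_{I'}|h_{ik}|\,ds.
\]
This holds first for complex diagonalizable $K$, and then for every $K$ by
approximation.

The number $b_i\overline v_k(t)$ is the mean of $h_{ik}$ over an interval
of length $\eps\nu_k$. For $t\in I_k$ this interval lies in $[0,s_k]$,
where $h_{ik}\ge0$. So for active $i$, $t\in I_k$ and $t'\in[0,t_N]$,
\begin{equation}\label{eq:remez}
c\,\eps^{n-1}\le b_i\overline v_k(t)\le C,\qquad
|b_i\overline v_k(t')|\le C(1+|t-t'|)^{n-1}b_i\overline v_k(t),
\end{equation}
with constants independent of $\eps$ and $\ell$.

Put $g_{ik}(t)=\alpha_ke^{-a\nu_kt}b_i\overline v_k(t)$. Take $\alpha_N=1$,
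and determine the other $\alpha_k$ by $g_{i_0k}(t_k)=g_{i_0,k+1}(t_k)$.
Then, for every active $i$ and $k<N$,
\begin{equation}\label{eq:matching}
\Gamma^{-1}\le\frac{g_{ik}(t_k)}{g_{i,k+1}(t_k)}\le\Gamma,\qquad
\Gamma=\begin{cases}1,&m=1,\\ C\eps^{2-2n},&m>1.\end{cases}
\end{equation}

\step{Step 2. Nonnegativity.}
If $N=1$, all the assertions are now clear. Let $N\ge2$ and
$\beta=a\min_k(\nu_k-\nu_{k+1})$. Fix an active $i$, a time
$t\in[t_{k-1},t_k]$ and an index $p\ne k$. Let $\rho$ be the distance from
$t$ to $[t_{p-1},t_p]$. We claim that
\begin{equation}\label{eq:chain}
|g_{ip}(t)|\le(C\Gamma)^N(1+\rho)^{nN}e^{-\beta\rho}g_{ik}(t).
\end{equation}
Suppose that $p>k$, so that $\rho=t_{p-1}-t$. Write
$D=C(1+\rho)^{n-1}$. By \eqref{eq:remez},
\begin{align*}
|g_{ip}(t)|&\le De^{a\nu_p\rho}g_{ip}(t_{p-1}),\\
g_{ij}(t_j)&\le De^{-a\nu_j(t_j-t_{j-1})}g_{ij}(t_{j-1})\qquad(k<j<p),\\
g_{ik}(t_k)&\le De^{-a\nu_k(t_k-t)}g_{ik}(t).
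\end{align*}
We link these inequalities by \eqref{eq:matching}. Since
$a\nu_j\ge a\nu_p+\beta$ for $j<p$, this gives \eqref{eq:chain}.

If $p<k$, then $\rho=t-t_p$, and we link instead
\begin{align*}
|g_{ip}(t)|&\le De^{-a\nu_p\rho}g_{ip}(t_p),\\
g_{ij}(t_{j-1})&\le De^{a\nu_j(t_j-t_{j-1})}g_{ij}(t_j)\qquad(p<j<k),\\
g_{ik}(t_{k-1})&\le De^{a\nu_k(t-t_{k-1})}g_{ik}(t).
\end{align*}
Now $a\nu_j\le a\nu_p-\beta$ for $j>p$, and \eqref{eq:chain} follows again.

If $\rho\le\ell$, then $t\in I_p$ and $g_{ip}(t)\ge0$. Therefore, on
$\omega$,
\[
b_iy(t)=\sum_pg_{ip}(t)\psi_p
\ge g_{ik}(t)\phi_1
\Bigl(1-C\Gamma^N\sup_{\rho\ge\ell}(1+\rho)^{nN}e^{-\beta\rho}\Bigr).
\]
This is nonnegative for $\ell=C'(1+\log\Gamma)$ with $C'$ large. Hence
$\J_{t_N}(y)=0$, and $t_N$ has the stated size.

\step{Step 3. The terminal behaviour.}
By \eqref{eq:remez} and the choice of the $\alpha_k$, for $k<N$ and
$t\ge t_N$,
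\[
\alpha_ke^{-a\nu_kt}
\le C\eps^{1-n}e^{-\beta(t-t_k)}\alpha_{k+1}e^{-a\nu_{k+1}t}.
\]
Since $t-t_k\ge c/\eps$, the terms of $y$ with $k<N$ are
$o(e^{-a\lambda_1t})$ in the stated range of $t$. As $\eps\ell\to0$, the
last term gives \eqref{eq:last}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
\step{Step 1. The leading term.}
The set $\Sigma$ is finite by Lemma~\ref{lem:upper}. Solutions with
$y(0)=v\phi_1$ show that $T_0(\eps)\ge\tau/(\eps\lambda_1)$. By
Proposition~\ref{prop:duality}, this settles the case $\tau=+\infty$.

Let $\tau<\infty$. Lemma~\ref{lem:upper} with $w_0=0$ gives
\begin{equation}\label{eq:poly-cost}
C_+(\eps;\theta/\eps)\le\eps^{-n}
\qquad\text{for each $\theta>\Theta$ and all small }\eps.
\end{equation}
This proves the upper bound in \eqref{eq:time}. The lower bounds in
\eqref{eq:time} and \eqref{eq:time-scalar} follow from
Proposition~\ref{prop:duality} and Lemma~\ref{lem:lower}, with $s_k=\tau$
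and all $v_k$ equal to one vector of $\Cone_\tau$. It remains to prove the
upper bound in \eqref{eq:time-scalar}. From now on $m=1$.

\step{Step 2. Solutions with no component in $\Sigma$.}
We claim that there is $T_1$ with the following property for all small
$\eps$. If $y$ solves \eqref{eq:adjoint}, $\J_{T_1}(y)=0$, and
$\Phi_\lambda=0$ for all $\lambda\in\Sigma$, then $y=0$.

Otherwise there are $\eps_k\to0$ and nonzero such solutions $y_k$ with
$\J_k(y_k)=0$. Normalize $z_k=P_1y_k$ by $\norm{z_k(2)}_2=1$. By
\eqref{eq:harnack}, the sequence $z_k(1)$ is bounded. By \eqref{eq:decay},
a subsequence of $z_k(2)$ then converges in $H$ to some $z_*\ne0$. Let $z$
solve \eqref{eq:normalized} with $\eps=0$ and $z(0)=z_*$. Then
$z_k(2+t)\to z(t)$ in $H$, so $Ez(t)\ge0$ on $\omega$ for every $t>0$.
Since $N_0$ is the nilpotent shift,
\[
Ez(t)=\sum_{\lambda\notin\Sigma}e^{-a\lambda t}
\sum_{p=0}^{n-1}\frac{(-\lambda t)^p}{p!}\,z_{\lambda,p},
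\]
where $z_{\lambda,p}$ is the projection of the $(p+1)$st component of $z_*$
onto the eigenspace of $\lambda$. Take the least $\lambda$, and then the
largest $p$, with $z_{\lambda,p}\ne0$. As $t\to\infty$, the function
$t^{-p}e^{a\lambda t}Ez(t)$ converges in $L^2(\Omega)$ to an eigenfunction
that is nonnegative on $\omega$. This contradicts $\lambda\notin\Sigma$.

\step{Step 3. Removing the components in $\Sigma$.}
By the definition of $\tau$, no $v$ satisfies $Be^{-rK}v>0$ on all of
$[0,\tau]$. Hence zero lies in the convex hull of the compact set
$\{Be^{-rK}:0\le r\le\tau\}$. Thus there are finitely many $\beta_l>0$ and
$r_l\in[0,\tau]$ with $B\sum_l\beta_le^{-r_lK}=0$. The matrix
$\sum_l\beta_le^{-r_lK}$ commutes with $K$, so it vanishes by
\eqref{eq:kalman}. Define
\begin{equation}\label{eq:filter}
(\mathcal M_\lambda y)(t)
=\sum_l\beta_le^{ar_l/\eps}\,y\Bigl(t+\frac{r_l}{\eps\lambda}\Bigr).
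\end{equation}
These operators commute and map solutions to solutions. By
\eqref{eq:expansion}, $\mathcal M_\lambda y$ has no component in the
eigenspace of $\lambda$.

Suppose that $\J_T(y)=0$ with $T=\Theta/\eps+T_1$, and put
$\widetilde y=(\prod_{\lambda\in\Sigma}\mathcal M_\lambda)y$. This is a
combination, with positive coefficients, of translates of $y$ by times in
$[0,\Theta/\eps]$. Each translate has nonnegative observation on
$\omega\times(0,T_1)$. By Step~2, $\widetilde y=0$. Consequently $By$
vanishes on $\omega$ during some time interval, and then for all $t>0$ by
analyticity. Since $T_0(\eps)<\infty$ for small $\eps$ by Step~1, we
conclude that $y=0$. Thus $T_+(\eps)=T_0(\eps)\le\Theta/\eps+T_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
(i) Let $\Theta<\theta'<\theta$. For small $\eps$, solutions of
\eqref{eq:adjoint} decay at least at the rate $(a-\eps\norm K)\lambda_1$.
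Together with \eqref{eq:poly-cost} at $\theta'$, this gives
\[
C_+(\eps;\theta/\eps)\le C\eps^{-n}e^{-a\lambda_1(\theta-\theta')/\eps}.
\]
Letting $\eps\to0$ and then $\theta'\downarrow\Theta$ proves the upper
bound.

For the lower bound, take the solution of Lemma~\ref{lem:lower} with
$s_k=\tau$ and all $v_k$ equal. Then $\eps t_N\to\Theta$, and
\eqref{eq:last} gives
\[
\J_{\theta/\eps}(y)\le C\int_{t_N}^{\theta/\eps}\norm{y(t)}_2\,dt
\le Ce^{-a\lambda_1t_N},\qquad
\norm{y(\theta/\eps)}_2\ge ce^{-a\lambda_1\theta/\eps}.
\]
Hence $C_+(\eps;\theta/\eps)\ge ce^{-a\lambda_1(\theta/\eps-t_N)}$.

(ii) The upper bound follows from Lemma~\ref{lem:upper} and
\eqref{eq:criterion}, with $U=\eps^{-n}\norm{w_0}_2$.

Let $0<s<\tau(\xi)$. We first show that $\xi\cdot v>0$ for some
$v\in\Cone_s$. Define $\xi_1\in\R^n$ by
$\xi_1\cdot v=\int_0^sBe^{rK}v\,dr$. By \eqref{eq:kalman}, this is positive
on $\Cone_s$. If $\xi\cdot v\le0$ on $\Cone_s$, then
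$\tau(\xi-\delta\xi_1)\le s$ for all $\delta>0$. This contradicts the
continuity at $\xi$.

Apply Lemma~\ref{lem:lower} with $s_N=s$ and $v_N=v$, and with $s_k=\tau$
and $v_k\in\Cone_\tau$ for $k<N$. For small $\eps$, \eqref{eq:last} gives
$\langle w_0,y(t_N)\rangle>0$, while $\J_{t_N}(y)=0$. By
\eqref{eq:criterion}, $T_+(\eps;w_0)\ge t_N$. Now let $\eps\to0$ and then
$s\uparrow\tau(\xi)$.
\end{proof}

For the model equation of the introduction, everything is explicit.

\begin{corollary}\label{cor:complex}
Let $\omega$ be nondegenerate. The minimal time for \eqref{eq:complex}
satisfies
\[
T_+(\eps)=\frac\pi\eps\sum_{\lambda\in\Sigma}\frac1\lambda+O(1)
\qquad(\eps\downarrow0).
\]
If $\int_\Omega w_0\phi_1\,dx=-\varrho e^{i\vartheta}$ with $\varrho>0$ and
$0<\vartheta<2\pi$, then
\[
\lim_{\eps\downarrow0}\eps T_+(\eps;w_0)
=\frac{\min\{\vartheta,\pi\}}{\lambda_1}
+\sum_{\lambda\in\Sigma\setminus\{\lambda_1\}}\frac\pi\lambda.
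\]
\end{corollary}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. Then $K$ is multiplication by $-i$ and
$B$ takes the real part, so $Be^{rK}e^{i\beta}=\cos(\beta-r)$. Thus
$e^{i\beta}\in\Cone_s$ exactly when $\beta$ can be chosen in
$[s-\pi/2,\pi/2]$. It follows that $\tau=\pi$. For
$\xi=-\varrho e^{i\vartheta}$, the condition $\xi\cdot e^{i\beta}\ge0$ reads
$\cos(\beta-\vartheta)\le0$. Hence $\tau(\xi)=\min\{\vartheta,\pi\}$, which
is positive and continuous for $0<\vartheta<2\pi$. Apply
Theorems~\ref{thm:time} and~\ref{thm:cost}.
\end{proof}

The following examples illustrate the geometric factor, the role of
nondegeneracy, and the algebraic factor.

\begin{example}
Let $\Omega=(0,\pi)$ and $\omega=(0,l)$, where $\pi/l$ is not an integer.
The function $\sin kx$ has one sign on $\omega$ exactly when $k<\pi/l$, and
it is then comparable to $\sin x$ there. For \eqref{eq:complex},
\[
T_+(\eps)=\frac\pi\eps\sum_{1\le k<\pi/l}\frac1{k^2}+O(1).
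\]
The leading coefficient is a step function of $l$. It increases to
$\pi^3/6$ as $l\downarrow0$.
\end{example}

\begin{example}
Consider \eqref{eq:complex} with $\Omega=(0,\pi)$ and $\omega=(0,\pi/2)$.
Then $\Sigma=\{1,4\}$, $\Sigma^\circ=\{1\}$ and $\Theta=5\pi/4$. We show
that
\[
\eps T_+(\eps)\le\frac{\pi^3}8<\Theta.
\]
Let $\J_T(y)=0$ with $\eps T>\pi^3/8$. The function $f(t)=By(\pi/2,t)$ is
nonnegative on $(0,T)$ and involves only the modes $\sin kx$ with $k$ odd.
In \eqref{eq:filter} we may take $\{r_l\}=\{0,\pi\}$. After normalization,
$\mathcal M_{k^2}$ is then an average over the shifts $0$ and
$\pi/(\eps k^2)$. The convolution of these probability measures over all
odd $k$ is a probability measure $\mathfrak m$ on $[0,\pi^3/(8\eps)]$, and
$\int f(t+r)\,d\mathfrak m(r)=0$ for $t>0$.

Hence $f$ vanishes on an interval, and so identically. Thus $y$ has no odd
modes. The even modes are orthogonal on $\omega$, so
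$\int_\omega By\sin2x\,dx=e^{-4at}Be^{-4\eps tK}v$ for some $v$. This is
nonnegative on $(0,T)$, and $4\eps T>\pi$, so $v=0$. It follows that $By=0$
on $\omega\times(0,T)$, and therefore $y=0$.
\end{example}

\begin{example}
Let $J=\begin{psmallmatrix}0&-1\\1&0\end{psmallmatrix}$,
$K=\diag(J,2J,\ldots,pJ)$ and $B=(1,0,1,0,\ldots,1,0)$. The functions
$h(r)=Be^{rK}v$ are the real trigonometric polynomials of degree at most
$p$ with mean zero. Put $r_l=2\pi l/(p+1)$. The mean of a trigonometric
polynomial of degree at most $p$ equals its average over the points
$r+r_0,\ldots,r+r_p$, for every $r$. This gives $\tau\le r_p$. It also
shows that
\[
\sin\frac r2\,\sin\frac{r_p-r}2\,\prod_{l=1}^{p-1}\sin^2\frac{r-r_l}2
\]
has mean zero. This function is nonnegative on $[0,r_p]$, so $\tau=r_p$.
For nondegenerate $\omega$, one nonnegative control therefore steers all
$2p$ components to zero, with
\[
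T_+(\eps)=\frac{2\pi p}{(p+1)\eps}\sum_{\lambda\in\Sigma}\frac1\lambda+O(1).
\]
The unconstrained cost at a fixed time has order $\eps^{1-2p}$ by
\cite{Zhu}, whereas the order of the minimal time does not depend on $p$.
\end{example}

\section{Nonnegative null controls for semilinear systems}\label{sec:semilinear}

We finally use the source term in \eqref{eq:full} to treat
\begin{equation}\label{eq:semilinear}
\partial_tw=(aI_n+\eps K^\top)\Delta w+F(w)+\ind_\omega B^\top u,
\qquad w|_{\partial\Omega}=0,\qquad w(0)=w_0.
\end{equation}
Write $H_0^1=H_0^1(\Omega;\R^n)$. We assume that $F:H_0^1\to H$ satisfies
$F(0)=0$ and
\begin{equation}\label{eq:F}
\norm{F(w)-F(w')}_2
\le C\bigl(\norm{w}_{H_0^1}+\norm{w'}_{H_0^1}\bigr)\norm{w-w'}_{H_0^1}
\end{equation}
on the unit ball of $H_0^1$. We say that \eqref{eq:semilinear} is
\emph{locally null controllable with a linear bound} at time $T$ if the
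following holds for some $C$. For every sufficiently small $w_0\in H_0^1$,
there are $u\ge0$ and a mild solution $w\in C([0,T];H_0^1)$ with $w(T)=0$
and
\[
\norm{u}_{L^\infty}+\sup_{0\le t\le T}\norm{w(t)}_{H_0^1}
\le C\norm{w_0}_{H_0^1}.
\]

\begin{theorem}\label{thm:semilinear}
Assume $\tau<\infty$ and \eqref{eq:F}, and fix $\eps\in(0,\eps_0]$. System
\eqref{eq:semilinear} is locally null controllable with a linear bound at
every time $T>T_+(\eps)$, and at no time $T<T_+(\eps)$.
\end{theorem}

For $d\le3$, condition \eqref{eq:F} holds for $F(w)=-(1+i\beta)|w|^2w$,
$\beta\in\R$. So for nondegenerate $\omega$, the threshold for the cubic
Ginzburg--Landau equation with one nonnegative control is
$\pi\eps^{-1}\sum_{\lambda\in\Sigma}\lambda^{-1}+O(1)$. For one real
control of arbitrary sign on a smooth domain, the threshold is zero
\cite{XZ}.

\begin{proof}
The positive part follows the source term method, as in \cite{LTT}. The
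sign is preserved because every correction is made with a nonnegative
control.

\step{Step 1. The linear system with a source.}
Let $T>T_+(\eps)$, take $M$ from \eqref{eq:full}, and put
\[
\gamma(t)=e^{-\frac M{4(T-t)}},\qquad
\norm{w}_*=\sup_{t<T}\frac{\norm{w(t)}_{H_0^1}}{\gamma(t)^2},\qquad
\norm{f}_{**}=\sup_{t<T}\frac{\norm{f(t)}_2}{\gamma(t)^4}.
\]
Given $w_0\in H_0^1$ and $f\in C([0,T];H)$ with $\norm{f}_{**}<\infty$, let
$w^u$ solve \eqref{eq:control} with the additional source $f$. We claim
that some $u\ge0$ satisfies
\begin{equation}\label{eq:source}
\norm{u}_{L^\infty}+\norm{w^u}_*
\le C_0\bigl(\norm{w_0}_{H_0^1}+\norm{f}_{**}\bigr).
\end{equation}

Let $U=C'(\norm{w_0}_2+\norm{f}_{**})$, with $C'$ large. The set
\[
\bigl\{w^u-\widetilde w:\ 0\le u_i\le U\gamma^3,\ \
\norm{\widetilde w(t)}_2\le U\gamma(t)^3\bigr\}
\]
is convex and weakly compact in $L^2(0,T;H)$. Suppose that it does not
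contain zero. Then there is $g\in L^2(0,T;H)$ such that $g(T-\cdot)$ has
positive inner product with all of its elements. Let $y$ solve the adjoint
system with source $g$ and $y(0)=0$. We have
\[
\int_0^T\langle w^u(t),g(T-t)\rangle\,dt
=\langle w_0,y(T)\rangle
+\int_0^T\bigl\langle f(t)+\ind_\omega B^\top u(t),\,y(T-t)\bigr\rangle\,dt.
\]
Minimizing over $u$ and $\widetilde w$, we obtain
\[
\langle w_0,y(T)\rangle+\int_0^T\langle f(T-t),y(t)\rangle\,dt
>U\int_0^Te^{-\frac{3M}{4t}}\bigl(j_y(t)+\norm{g(t)}_2\bigr)\,dt.
\]
The left-hand side is at most
$C(\norm{w_0}_2+\norm{f}_{**})\sup_te^{-M/t}\norm{y(t)}_2$. For large $C'$,
this contradicts \eqref{eq:full}.

Hence there is a control with $0\le u_i\le U\gamma^3$ and
$\norm{w^u(t)}_2\le U\gamma(t)^3$. The function $\gamma^{-2}w^u$ solves the
linear system with source
\[
\gamma^{-2}(f+\ind_\omega B^\top u)+(\gamma^{-2})'w^u,
\]
whose norm in $L^\infty(0,T;H)$ is at most $CU$. The semigroup is bounded
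on $H_0^1$, and it maps $H$ to $H_0^1$ with norm at most $Ct^{-1/2}$.
Duhamel's formula now gives $w^u\in C([0,T];H_0^1)$ and
\eqref{eq:source}.

\step{Step 2. Iteration.}
Set $(w^0,u^0)=(0,0)$, and let $(w^1,u^1)$ be given by Step~1 for the data
$(w_0,0)$. For $k\ge1$, let $(w^{k+1}-w^k,\,u^{k+1}-u^k)$ be given by
Step~1 for the data $(0,\,F(w^k)-F(w^{k-1}))$. By \eqref{eq:F}, on the unit
ball of $\norm{\cdot}_*$,
\[
\norm{F(w)-F(w')}_{**}\le C(\norm{w}_*+\norm{w'}_*)\norm{w-w'}_*.
\]
If $w_0$ is small, induction gives
\[
\norm{u^{k+1}-u^k}_{L^\infty}+\norm{w^{k+1}-w^k}_*
\le2^{-k}C_0\norm{w_0}_{H_0^1}.
\]
The limit $(w,u)$ solves \eqref{eq:semilinear} and satisfies the linear
bound. We have $w(T)=0$ because $\norm{w}_*<\infty$. Each increment of the
controls is nonnegative, so $u\ge0$.

\step{Step 3. Times below the threshold.}
Let $T<T_+(\eps)$. By Proposition~\ref{prop:duality}, some nonzero solution
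$y$ of \eqref{eq:adjoint} has $By\ge0$ on $\omega\times(0,T)$. Take
$w_0=\delta y(T)\in H_0^1$ with $\delta>0$ small. A nonnegative null control
with a linear bound would give
\[
\delta\norm{y(T)}_2^2
\le-\int_0^T\langle F(w(t)),y(T-t)\rangle\,dt\le C\delta^2.
\]
This is impossible as $\delta\to0$.
\end{proof}

\end{document}
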